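# The Nonlinear Cartesian Model: Learning Both Bounded-Degree Causal Graphs from One Matrix in Polynomial Time, up to a Global Reversal

Claude

*Autonomous unpublished manuscript*

## Abstract

We study causal structure discovery from a single matrix whose rows (samples) and columns (features) each follow an unknown directed acyclic graph. The Cartesian linear Gaussian model of Andrew, Westhead and Cutillo describes such data, but its estimator must be given both causal orders. We remove this requirement, and allow nonlinear mechanisms and binary, count or continuous data.

We assume that row and column effects add inside a known regular noise family, that degrees are bounded, and that mechanisms come from a known compact class with a minimum edge strength. We also assume that a constant fraction of each axis has a parent and that the data do not explode. A polynomial-time algorithm then recovers both graphs exactly, up to reversing all edges of both at once, provided each axis is longer than a constant times the logarithm of the other. Neither faithfulness nor decay of correlations is needed. The reversal and the logarithm are both unavoidable in general. For the original Gaussian model with bounded covariance, we resolve the reversal too. The exponent of the running time depends on the model class and is large.

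## 1 Introduction

Gene regulation, cell signaling and the spread of behavior are commonly described by directed acyclic graphs (DAGs), which must often be estimated from one observational matrix. The samples in that matrix are seldom independent. In single-cell RNA-sequencing, cells influence one another along a network that is no better known than the network of genes.

Andrew, Westhead and Cutillo [2] describe this situation with the Cartesian linear Gaussian additive noise model ($\boxplus$-LGAM):

$$\mathbf X=\mathbf C_1\mathbf X+\mathbf X\mathbf C_2^T+\mathbf E,\qquad E_{ij}\sim_{i.i.d.}\mathcal N(0,1).\tag{1}$$

Here $\mathbf C_1$ and $\mathbf C_2$ are weighted adjacency matrices of a row DAG $\mathfrak C_1$ and a column DAG $\mathfrak C_2$. Their estimator is a convex program that takes both causal orders as input. They leave inference of the order to a later paper, and name nonlinear interactions and non-Gaussian noise as further goals.

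With independent samples, the order is in general not identifiable. Dependent samples add a circular difficulty. To use the columns as replicates for learning the row graph, one must correct for the column graph, and conversely.

In this paper, we show that Cartesian dependence reduces the first problem to a single bit, and that the second can be overcome in polynomial time. We consider the process

$$X_{ij}\mid\text{earlier entries}\ \sim\ f(\,\cdot\mid\theta_{ij},u_i,v_j),\qquad \theta_{ij}=\underbrace{g_i(X_{\mathrm{pa}(i),j})}_{G_{ij}}+\underbrace{h_j(X_{i,\mathrm{pa}(j)})}_{H_{ij}}.\tag{2}$$

Every row and column has its own unknown mechanism, $g_i$ or $h_j$. It also has its own unknown nuisance parameter, $u_i$ or $v_j$, such as a noise scale.

### 1.1 Our contributions

Under the sparsity, signal and regularity conditions of Section 3, we recover both DAGs from one matrix in polynomial time, up to their simultaneous reversal (Theorem 1). Knowing the direction of one edge, on either axis, therefore orients all the others. For Equation 1 with bounded covariance, no such knowledge is needed (Corollary 1). The result extends to tensors (Corollary 2). Theorem 2 shows that the remaining bit, the logarithmic size condition and the need for dependence cannot be removed.

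The proof rests on two facts. First, a row edge and a column edge together create an interaction between two diagonally placed entries, and no other part of the model can cancel it. Second, a sparse random set of rows carries too little information to reveal the noise of a typical row. Such a set can stand in for that row's predecessors in a convex program of the kind used in [2].

### 1.2 Notation

The matrix $\mathbf X$ is $d_1\times d_2$, and $d=\max(d_1,d_2)$. We use $i,i'$ for rows and $j,j'$ for columns. Parents and children on the appropriate axis are $\mathrm{pa}(\cdot)$ and $\mathrm{ch}(\cdot)$, with parents listed in increasing order. Degree means in-degree plus out-degree. Reversing every edge of $\mathfrak C$ gives $\mathfrak C^{\rm rev}$.

A function *reads* the entries appearing in its formula. It *depends on* an entry if changing that entry alone can change its value. Constants depend only on the model class and on stated accuracy parameters. Running time counts arithmetic operations and evaluations of finitely many fixed functions determined by the class.

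We use the Azuma–Hoeffding inequality [10]: a sum of $n$ martingale differences bounded by $B$ exceeds $s$ with probability at most $e^{-s^2/(2nB^2)}$. The same holds for a centered sum sampled without replacement from numbers in $[-B,B]$.

## 2 Background

### 2.1 Learning graphs from one observation

Kronecker-structured Gaussian models share parameters along each axis, which can make a single array informative. Examples include the Kronecker sum [13, 8] and its square [24]. These models estimate undirected graphs.

Li, Madrid Padilla and Zhou [18] learn a Gaussian feature DAG from correlated samples. Their guarantees assume that the sample network and the causal order are given, and Markov equivalent DAGs have equal likelihood in their model. Dagan et al. [7] estimate an Ising model from one sample when its interaction matrix lies in a known set of small metric entropy.

Our concentration argument follows Besag's coding method [4]. Our use of conditional randomness in place of correlation decay follows work on undirected models [5, 15].

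### 2.2 Causal structure discovery

With independent samples, conditional independence identifies a DAG up to Markov equivalence under *faithfulness*, which excludes cancellations [23]. Finding a best-scoring DAG is NP-hard even with unlimited data [6]. Full identification is possible under restrictions such as non-Gaussian linear models [22], nonlinear additive noise [11] or equal variances [20].

The idea that dependence can orient edges is known. Maier et al. [19] use colliders between related individuals, Guo et al. [9] use exchangeable groups, and Kumbasar et al. [16] use temporal dependence. Those methods are told which samples are related. Our diagonal interactions are colliders of a similar kind, but here the relation must be learned from the same single matrix.

We also borrow algorithmic ideas: guessing the solution on a small random sample [3], and guessing a random set that contains a small target [1]. Lemma 4 is inspired by the information bound of Katz and Trevisan for locally decodable codes [14]. The selection rule in Section 4.5 is a version of Lepskii's [17].

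## 3 The proposed model

The entries take values in $\mathbb X$, which is either $\mathbb R$ with Lebesgue measure or a subset of $\mathbb Z$ with counting measure. Equation 2 means that $\mathbf X$ has density $\prod_{i,j}f_{ij}$, where $f_{ij}=f(X_{ij}\mid\theta_{ij},u_i,v_j)$. A *model class* is specified by $k$, $\gamma>0$, sets $\mathbb F_0,\dots,\mathbb F_k$ and a family $f$, subject to three assumptions.

**(A1) Graphs.** Both DAGs have degree at most $k$. On each axis, at least a fraction $\gamma$ of the vertices have a parent.

**(A2) Mechanisms.** A mechanism with $s$ arguments lies in $\mathbb F_s$. This is a nonempty set of continuous functions, compact under locally uniform convergence, each of which depends on all its arguments.

**(A3) Noise.** The parameters $u,v$ lie in compact metric spaces. The density $f$ is positive, bounded and jointly continuous. In addition:

- (a) The function $m(\theta,u,v)=\mathbb P(X>0\mid\theta,u,v)$ is strictly increasing and uniformly Lipschitz in $\theta$.
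- (b) For all $\theta,u,v$ and all $s,t\ne0$, some $x$ satisfies $f(x|\theta)f(x|\theta+s+t)\ne f(x|\theta+s)f(x|\theta+t)$, where $u,v$ are suppressed.
- (c) The law $f(\cdot\mid\theta,u,v)$ determines $(\theta,u)$ when $v$ is known, and $(\theta,v)$ when $u$ is known.

Compactness in (A2) imposes a minimum edge strength. On a finite alphabet, $\mathbb F_s$ can consist of all tables bounded by $b$ in which each argument can change the value by at least $\beta$. Parities and exact cancellations between paths are allowed.

**Example 1** *The following families satisfy (A3):*

1. *Binary data with any strictly increasing Lipschitz link into $(0,1)$.*
2. *Poisson or negative binomial data with mean $e^\theta$. The dispersion $v_j$ may vary over a compact subset of $(0,\infty)$.*
3. *Additive noise $X_{ij}=\theta_{ij}+u_iv_j\varepsilon_{ij}$, with scales in a compact subset of $(0,\infty)$ and any positive, bounded, continuous noise density.*

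Unbounded mechanisms can make the data explode. The next definition excludes this.

**Definition 1 (Tameness)** *Fix a constant $M$ as part of the class. The matrix $\mathbf X$ is tame if $\log(1+|X_{ij}|)+G_{ij}^2+H_{ij}^2$ has average at most $M$ along every row and every column.*

On a finite alphabet, every matrix is tame for a suitable $M$. Section 5.2 verifies Example 1 and gives other sufficient conditions for tameness.

**Theorem 1 (One-Bit Theorem)** *For every class satisfying (A1)–(A3), there are a constant $C$ and a randomized algorithm running in time $d^C$ with the following property. Suppose $\min(d_1,d_2)\ge C\log d$, and let $\mathbf X$ be one draw from any model in the class. The probability that $\mathbf X$ is tame and the algorithm returns neither*

$$(\mathfrak C_1,\mathfrak C_2)\quad\text{nor}\quad(\mathfrak C_1^{\rm rev},\mathfrak C_2^{\rm rev})$$

*is at most $1/d$.*

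**Corollary 1** *In Equation 1, assume (A1), that nonzero coefficients have magnitude in $[\beta,b]$ with $\beta>0$, and that the covariance of $\mathrm{vec}[\mathbf X]$ has operator norm at most $\kappa$. There is $C=C(k,\gamma,\beta,b,\kappa)$ such that, if $\min(d_1,d_2)\ge C\log d$, both DAGs can be recovered with their true directions in time $d^C$, with probability at least $1-2/d$.*

**Corollary 2** *Consider a $K$-axis tensor, with $K$ fixed, in which $\theta$ is a sum of one mechanism per axis. Assume (A1)–(A3), with no nuisance parameters. Suppose a split of the axes into two groups unfolds the tensor into a matrix satisfying the size condition of Theorem 1, where $C$ now also depends on $K$. Then the guarantee of Theorem 1 holds for all $K$ graphs, up to one simultaneous reversal, with tameness referring to the unfolding.*

## 4 Theory

In this section, we prove Theorem 1. Sections 4.1 and 4.2 supply the tools. We then find the parents of $O(\log d)$ random columns (Section 4.3). From these we build a polynomial list of candidates for the entire row model (Section 4.4). Finally, we extract the graphs from such lists (Section 4.5).

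An event is *negligible* if its intersection with tameness has probability at most $d^{-2}$. We discard only a bounded number of negligible events. Since $d\ge C\log2$, their total probability is at most $1/d$ when $C$ is large.

### 4.1 Diagonal interactions

A *label* for a row consists of a parent list, a mechanism and a nuisance value. The last two are its *parameters*, and they range over a compact metric space. A *row side* assigns labels to all rows so that the parent lists form a DAG of degree at most $k$.

A *chart* at $i$ is the part of a row side consisting of $\mathrm{ch}(i)$ and the labels of $i$ and its children. It names at most $z=k^2+1$ rows. If parameters are restricted to a fixed finite net, there are $O(d^z)$ charts at $i$. We use the same terms for columns.

Define three *predictors*, of levels 0, 1 and 2. Each is a probability density in the variable $X_{ij}$:

$$q^0_{ij}=f_{ij},\qquad q^1_{ij}\propto f_{ij}\prod_{i'\in\mathrm{ch}(i)}f_{i'j},\qquad q^2_{ij}\propto f_{ij}\prod_{i'\in\mathrm{ch}(i)}f_{i'j}\prod_{j'\in\mathrm{ch}(j)}f_{ij'}.$$

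They can be formed from any chart at $i$ and any column side. On the column side, levels 0 and 1 use only the label of $j$.

List the entries column by column in causal order. The true $q^0_{ij}$ is the law of $X_{ij}$ given earlier entries. The true $q^1_{ij}$ conditions also on the rest of column $j$, and the true $q^2_{ij}$ conditions on all other entries.

**Lemma 1** *Let $i'\ne i$ and $j'\ne j$. Then $q^1_{ij}$ depends on $X_{i'j'}$ exactly when $(i',j')\in\mathrm{ch}(i)\times\mathrm{pa}(j)$. The predictor $q^2_{ij}$ depends on it exactly when $(i',j')$ lies in*

$$D_{ij}=\big(\mathrm{ch}(i)\times\mathrm{pa}(j)\big)\cup\big(\mathrm{pa}(i)\times\mathrm{ch}(j)\big).\tag{3}$$

*Proof.* A factor reads only its own row and column. So only $f_{i'j}$ and $f_{ij'}$ can read both $X_{ij}$ and $X_{i'j'}$. The first does so when $i\to i'$ and $j'\to j$. The second does so when $i'\to i$ and $j\to j'$. These cases are mutually exclusive. If no factor of the predictor reads both entries, there is no dependence.

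Suppose $f_{i'j}$ reads both; the other case is symmetric. If the predictor did not depend on $X_{i'j'}$, the mixed difference of its unnormalized logarithm in $(X_{ij},X_{i'j'})$ would vanish. This equals the mixed difference of $\log f_{i'j}$.

In that factor, $g_{i'}$ and $h_j$ have disjoint arguments, and neither reads $X_{i'j}$. By (A2), we can choose their arguments so that changing $X_{ij}$ changes $g_{i'}$, and changing $X_{i'j'}$ changes $h_j$. By (A3b), some value of $X_{i'j}$ then makes the mixed difference nonzero. ∎

To compare predictors, let $\Phi(x)$ be the function $t\mapsto e^{\sqrt{-1}\,tx}$ in $L^2(\mathcal N(0,1))$, viewed as a real Hilbert space. We identify a law with the mean of $\Phi$ under it. This is its characteristic function, so the identification is injective, and norms are at most 1. By Scheffé's lemma and the boundedness of $f$, a predictor is jointly continuous in its parameters and the entries it reads.

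Fix a probability measure $\mu$ on $\mathbb X$ whose density is positive and at most 1. Let $\Delta(q,q')$ be the mean of $\|q-q'\|^2$ when the entries are drawn independently from $\mu$. It is continuous in the parameters, and vanishes only if $q\equiv q'$. Up to renaming, a pair of predictors has finitely many possible index patterns. Compactness therefore gives two facts.

**(F1)** There is $\Delta_0>0$ such that $\Delta(q,q')\ge\Delta_0$ whenever two predictors of the same entry and level have different dependence sets in Lemma 1.

**(F2)** For each $\eta>0$ there is $\Delta_\eta>0$ with the following property. If two level-0 predictors share their column label and row parents, and their row parameters are at least $\eta$ apart, then $\Delta(q,q')\ge\Delta_\eta$. This uses (A3c).

Given a chart at $i$, a column side and a level, define the *score*

$$S_i(q)=\frac1{d_2}\sum_j\|\Phi(X_{ij})-q_{ij}\|^2.$$

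Its terms lie in $[0,4]$. Together they read at most $z$ rows, and each column is read by at most $z$ terms. On tame data, at most a fraction $z^2M/\log(1+r)$ of the terms therefore read an entry outside $[-r,r]$. Uniform continuity for the remaining terms gives a third fact.

**(F3)** On tame data, moving every parameter by at most $\eta$ changes any score by at most $\omega(\eta)$. The function $\omega$ depends only on the class, and $\omega(\eta)\to0$ as $\eta\to0$.

### 4.2 Concentration without decay of correlations

For a set $W$ of entries, let $\partial W$ consist of the entries outside $W$ that share a true factor with an entry of $W$. Thus $|\partial W|\le(2k+1)^2|W|$. Write $\mathbb E_W$ for expectation given all entries outside $W$.

**Lemma 2** *Fix $w$.*

*(a) If $|W|\le w$ and the entries of $\partial W$ lie in $[-r,r]$, the conditional law of $X_W$ dominates $c_{r,w}\,\mu^W$ on $[-r,r]^W$, for a constant $c_{r,w}>0$.*

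*(b) Let $\xi_1,\dots,\xi_n$ be functions bounded by 4, each reading at most $w$ entries. Let $W_1,\dots,W_n$ have size at most $w$, with no entry in more than $w$ of them. For some $c=c(w,k)>0$,*

$$\mathbb P\Big(\Big|\sum_a(\xi_a-\mathbb E_{W_a}\xi_a)\Big|>\epsilon n\Big)\le c^{-1}e^{-c\epsilon^2n}.$$

*This also holds conditionally on any set of entries disjoint from all the $W_a$.*

*Proof.* (a) The conditional density is proportional to the product of the factors that read $W$. On the cube, each is bounded below by compactness. The factors indexed by $W$ integrate to 1 in reverse causal order, and the others are bounded. The normalizing constant is therefore bounded above.

(b) For $a\ne b$, draw an arc $a\to b$ if $W_b$ meets $W_a$, $\partial W_a$ or the entries read by $\xi_a$. Out-degrees are $O(1)$, so every subgraph has average degree $O(1)$. Hence the underlying graph has a proper coloring with $O(1)$ colors.

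Fix a color, and condition on all entries outside its blocks $W_a$. These blocks become independent. Each $\xi_a$ becomes a function of its own block, with mean $\mathbb E_{W_a}\xi_a$. Apply Hoeffding's inequality and take a union bound over colors. ∎

**Lemma 3** *For each $\Delta>0$ there is $c>0$ with the following property. Fix a row $i$ and a level. Let $q$ be the true predictors, and form $q'$ from a fixed chart at $i$ and a fixed column side. At levels 0 and 1, require the true column side. At level 0, require also the true parents of $i$. If $d_2^{-1}\sum_j\Delta(q_{ij},q'_{ij})\ge\Delta$, then*

$$\mathbb P\big(\mathbf X\text{ is tame and }S_i(q')\le S_i(q)+c\big)\le c^{-1}e^{-cd_2}.$$

*At level 2, this also holds conditionally on the rows outside any set containing all rows named by the two charts.*

*Proof.* Expanding the squares gives

$$S_i(q')-S_i(q)=\frac1{d_2}\sum_j\|q_{ij}-q'_{ij}\|^2+\frac2{d_2}\sum_j\langle\Phi(X_{ij})-q_{ij},\,q_{ij}-q'_{ij}\rangle.$$

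At levels 0 and 1, the inner products are martingale differences in the causal order of the columns. At level 2, they have mean zero given the entries outside $\{(i,j)\}$, so Lemma 2(b) applies. In either case, the second average is smaller in magnitude than any prescribed constant, except with exponentially small probability.

For the first average, let $W_j$ be the entries read by $q_{ij}$ or $q'_{ij}$. These sets have size and overlap at most some constant $w$. Their boundaries lie in $O(1)$ rows and also have bounded overlap. On tame data, only a fraction $O(1/\log(1+r))$ of the boundaries contain an entry outside $[-r,r]$. For every other $j$, Lemma 2(a) gives

$$\mathbb E_{W_j}\|q_{ij}-q'_{ij}\|^2\ge c_{r,w}\big(\Delta(q_{ij},q'_{ij})-4w\,\mu(|x|>r)\big).$$

For a large constant $r$, these conditional expectations have average at least $c_{r,w}\Delta/2$. Lemma 2(b) completes the bound. Every block used lies in the rows named by the two charts, which proves the conditional statement. ∎

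### 4.3 Random sparsity in place of a causal order

Let $Y_{ij}=\mathbf 1[X_{ij}>0]$, and define the residual $e_{ij}=Y_{ij}-m(\theta_{ij},u_i,v_j)$. A known order makes regression valid because predecessors are uncorrelated with these residuals. We show that any small set of rows has nearly the same property on average.

A *dictionary* $\mathbb D$ is a finite set of functions of at most $k$ arguments, bounded by $B$. They see each argument only through a fixed partition of $\mathbb X$ into $Q$ cells. A *row atom* $\phi$ is a member of $\mathbb D$ together with a list of rows as its arguments. Write $\phi_j$ for its value on column $j$, and $\phi\subset R$ if its arguments lie in $R$. There are at most $A=|\mathbb D|d^k$ row atoms. Column atoms are defined symmetrically.

**Lemma 4** *Fix $\delta>0$. With probability at least $1-e^{-d_1}$, every set $R$ of at most $\sqrt\delta\,d_1$ rows satisfies*

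$$\frac1{d_1}\sum_i\ \max_{\phi\subset R\cup\mathrm{pa}(i)}\Big|\frac1{d_2}\sum_je_{ij}\phi_j\Big|\le B\sqrt{2\sqrt\delta\log Q+\frac{2\log(2A)+4}{d_2}}.\tag{4}$$

*Proof.* Fix $R$, an admissible atom and a sign for each row, and an assignment of cells to all entries in the rows of $R$. There are at most $2^{d_1}(2A)^{d_1}Q^{\sqrt\delta d_1d_2}$ choices.

In each atom, replace the arguments in $R$ by their assigned cells. The atom for row $i$ now reads only parents of $i$. The signed sum of $e_{ij}\phi_j$ over the whole matrix is thus a martingale in causal order, with increments bounded by $B$.

If $t$ is the right side of (4), this sum exceeds $td_1d_2$ with probability at most $e^{-t^2d_1d_2/(2B^2)}$. The union bound over all choices is $2^{d_1}e^{-2d_1}\le e^{-d_1}$. Those choices include the cells actually observed and the maximizing atoms and signs. ∎

The next procedure succeeds with small probability. For $L=O(\log d)$, that probability is inverse polynomial, which is enough. The procedure also avoids a prescribed set of columns, as Section 4.5 will require.

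**Proposition 1** *For each $\epsilon>0$ there are $C_0$ and a randomized polynomial-time procedure with the following property. Suppose $L\ge C_0\log d$ and $\min(d_1,d_2)\ge C_0L$. Given a set $Z$ of at most $2z$ columns, the procedure never reads $Z$. It either aborts or returns a set $J$ of $L$ columns with proposed parent sets, all avoiding $Z$.*

*Fix a tame $\mathbf X$ outside a negligible event. For every such $Z$, and every family $\mathbb J$ containing at least $90\%$ of the $L$-subsets of columns, the following has probability at least $e^{-C_0L}$: $J\in\mathbb J$, and all but $\epsilon L$ proposals are correct.*

*Proof.* **The procedure.** It uses a dictionary, a density $\delta$, an iteration count $N$ and nets for $u,v$, all chosen below.

1. Draw uniform $L$-subsets $I$ of rows and $J$ of columns. Abort if $J$ meets $Z$. Write $\mathrm{av}$ for an average over $I\times J$.
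2. For each $i\in I$, draw a set $R_i$ containing each row independently with probability $\delta$. Draw column sets $T_j$, for $j\in J$, likewise. Guess $\bar u_i,\bar v_j$ uniformly from the nets.
3. Let $\hat g_i$ range over the convex hull of the atoms in $R_i$, and $\hat h_j$ over that of the atoms in $T_j\setminus Z$. Let $\hat\theta_{ij}$ be the sum of their values at $(i,j)$. Run $N$ Frank–Wolfe steps to minimize
$$\mathrm{av}\big[\Psi_{ij}(\hat\theta_{ij})-Y_{ij}\hat\theta_{ij}\big],\qquad\Psi_{ij}(t)=\int_0^tm(s,\bar u_i,\bar v_j)\,ds.\tag{5}$$
4. For each $j\in J$, propose a uniformly random set of at most $k$ of the columns, other than $j$, that $\hat h_j$ reads.

For a convex function with $\lambda$-Lipschitz gradient on a compact convex set of diameter $D$, Frank–Wolfe with step sizes $2/(s+2)$, $s=0,1,\dots$, has error at most $2\lambda D^2/(N+2)$ after $N$ steps [12]. In the norm defined by $\mathrm{av}$, we have $\lambda=\mathrm{Lip}(m)$ and $D\le4B$. Each linear minimization separates over rows and columns, and is solved by listing atoms. Every output function is a combination of $N$ atoms, with weights depending only on $N$.

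Call $j\in J$ *deficient* if $\hat h_j$ fails to read a true parent. With the true $u_i,v_j$ suppressed, set

$$\Gamma_{ij}(t)=\int_{\theta_{ij}}^t\big(m(s)-m(\theta_{ij})\big)\,ds,\qquad 0\le\Gamma_{ij}(t)\le|t-\theta_{ij}|.$$

We show that many deficient columns force $\mathrm{av}\,\Gamma_{ij}(\hat\theta_{ij})\ge\tau$, where $\tau>0$ does not depend on $\mathbb D$, $\delta$ or $N$. We then choose those quantities to make the average smaller than $\tau$.

**Step 1: omitted parents have a fixed cost.** By (A2), there is $\sigma>0$ such that

$$\mathbb E\min(1,|h(x)-h(x')|)\ge4\sigma$$

for every mechanism $h$ with $s\ge1$ arguments. Here $x\sim\mu^s$, and $x'$ resamples any one specified coordinate. Take $r$ with $(k+1)\mu(|x|>r)\le2\sigma$. By the triangle inequality, every function $\psi$ that ignores that coordinate satisfies

$$\int_{[-r,r]^s}\min(1,|h-\psi|)\,d\mu^s\ge\sigma.\tag{6}$$

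Let $W_{ij}=\{i\}\times\mathrm{pa}(j)$. Call $(i,j)$ *calm* if all entries of $\partial W_{ij}$ lie in $[-r,r]$. Enlarge $r$ so that, on tame data, at most a fraction $\epsilon/200$ of all positions are not calm. Put $\rho=\epsilon\sigma c_{r,k}/4$. Choose $r'$ so that, on tame data, at most a fraction $\rho/400$ of positions have $|\theta_{ij}|>r'$.

For fixed functions $\hat g_i,\hat h_j$, let $\xi_{ij}=\min(1,|\hat\theta_{ij}-\theta_{ij}|)$. At position $(i,j)$, both $g_i$ and $\hat g_i$ read only column $j$, which is disjoint from $W_{ij}$. If $j$ is deficient and $(i,j)$ is calm, Lemma 2(a) and (6) therefore give

$$\mathbb E_{W_{ij}}\xi_{ij}\ge\sigma c_{r,k}.$$

By Lemma 2(b), $\mathrm{av}\,\xi_{ij}$ is within $\rho$ of $\mathrm{av}\,\mathbb E_{W_{ij}}\xi_{ij}$, except with probability $O(e^{-cL^2})$. There are at most $d^{2L}A^{2NL}$ choices of $I$, $J$ and the functions. For large $C_0$, the bound holds for all of them outside a negligible event. Here $\mathbb D$ and $N$ affect only the choice of $C_0$.

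Now fix the data. By Markov's inequality, the following holds with probability at least $0.98$ over $I,J$. At most a fraction $\epsilon/2$ of $I\times J$ is not calm, and at most a fraction $\rho/4$ has $|\theta_{ij}|>r'$.

On this event, more than $\epsilon L$ deficient columns imply $\mathrm{av}\,\xi_{ij}\ge2\rho-\rho=\rho$. At least a fraction $\rho/4$ of $I\times J$ then has both $|\hat\theta_{ij}-\theta_{ij}|\ge\rho/2$ and $|\theta_{ij}|\le r'$. At these positions, $\Gamma_{ij}(\hat\theta_{ij})$ is bounded away from zero by (A3a) and compactness. This gives the required $\tau$.

**Step 2: choice of constants.** Put $\zeta=\tau/1000$. Given $B$ and $r''$, compactness provides a dictionary that approximates every mechanism, clipped to $[-B,B]$, within $\zeta/6$ on $[-r'',r'']^s$. On tame data, the resulting average error in $G_{ij}$ or $H_{ij}$ is at most

$$\zeta/6+M/B+2BkM/\log(1+r'').$$

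Choose $B$, and then $r''$, to make this at most $\zeta/2$. We obtain atoms on the true parent lists whose sums $\theta^\circ_{ij}$ are within $\zeta$ of $\theta_{ij}$ on average over the matrix.

Next choose $\delta$, and take $C_0$ large, so that the right side of (4) plus $B\sqrt\delta$ is at most $\zeta$, and likewise for columns. Discard the negligible event that Lemma 4 fails on either axis. Choose $N$ so that the optimization error is at most $\zeta$. Choose the nets so that rounding $u_i,v_j$ changes $\Psi_{ij}$ by at most $\zeta$ on $[-2B,2B]$.

**Step 3: a lucky run has small cost.** Call a run *lucky* if every $R_i$ contains $\mathrm{pa}(i)$, every $T_j$ contains $\mathrm{pa}(j)$, and the guesses are the rounded true nuisance values. Given $I,J$, this has probability at least $e^{-O(L)}$.

Consider the experiment in which $I,J$ are uniform and the remaining draws are conditioned on luck. Then $R_i$ has the law of $\mathrm{pa}(i)\cup R_i'$, where $R_i'$ is an independent set of density $\delta$. Define

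$$\Lambda_1=\frac1L\sum_{i\in I}\max_{\phi\subset R_i}\Big|\frac1L\sum_{j\in J}e_{ij}\phi_j\Big|,$$

and define $\Lambda_2$ symmetrically.

Replacing $J$ by all columns changes $\mathbb E\Lambda_1$ by $O(B\sqrt{\log(2A)/L})$, by Hoeffding's inequality and a union bound over atoms. This is at most $\zeta$ for large $C_0$. Also, $|R_i'|>\sqrt\delta d_1$ has probability at most $\sqrt\delta$. Since the law of $R_i'$ does not depend on $i$, averaging (4) gives $\mathbb E\Lambda_1\le2\zeta$. Likewise, $\mathbb E\Lambda_2\le2\zeta$.

With probability at least $1-2z(k+1)L/d_2\ge0.99$, neither $J$ nor its parents meet $Z$. Then $\theta^\circ$ is feasible in (5). With the true nuisance values, the loss of an entry at $t$ exceeds its loss at $\theta_{ij}$ by $\Gamma_{ij}(t)-e_{ij}(t-\theta_{ij})$. Comparing $\hat\theta$ with $\theta^\circ$ gives

$$\begin{aligned}\mathrm{av}\,\Gamma_{ij}(\hat\theta_{ij})&\le3\zeta+\mathrm{av}\,\Gamma_{ij}(\theta^\circ_{ij})+\mathrm{av}\,e_{ij}(\hat\theta_{ij}-\theta^\circ_{ij})\\&\le3\zeta+\mathrm{av}\,|\theta^\circ_{ij}-\theta_{ij}|+2\Lambda_1+2\Lambda_2.\end{aligned}$$

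The last expression has expectation at most $12\zeta$. It is therefore below $\tau$ with probability at least $0.98$.

Together with Step 1, this shows that, with probability above $1/2$, we have $J\in\mathbb J$ and at most $\epsilon L$ deficient columns. The proposals for all other columns are then correct with probability at least $2^{-kNL}$. Multiplying by the lower bound on the probability of luck proves the proposition. ∎

### 4.4 From a few columns to every row

The known parents of a column act as instruments for the row graph. By Lemma 1, they reveal the children of each row.

**Proposition 2** *For each $\eta>0$ there is $C_1$ such that the following holds when $\min(d_1,d_2)\ge C_1\log d$. For every set $Z$ of at most $2z$ columns, one can compute a list of row sides in time $d^{C_1}$ without reading $Z$. Outside a negligible event, every such list contains a side with graph $\mathfrak C_1$ and all parameters within $\eta$ of the truth.*

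*Proof.* First consider scores formed with the true column side. Take $c$ from Lemma 3 with $\Delta=\min(\gamma\Delta_0,\Delta_\eta)$. By (F3), choose a net so that rounding to it changes any score by at most $c/12$.

A chart with incorrect children has an incorrect level-1 dependence set at every column that has a parent. Apply (F1), (F2), Lemma 3 and a union bound. Outside a negligible event, both of the following hold for every row:

- Every net chart with incorrect children exceeds the true level-1 score by more than $c$.
- Every net label with correct parents and parameter error at least $\eta$ exceeds the true level-0 score by more than $c$.

The rounded truth exceeds either score by at most $c/12$. It therefore suffices to know the scores within $c/4$. Minimizing at level 1 then gives every set of children, and hence $\mathfrak C_1$. Minimizing at level 0 then gives the parameters.

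To approximate the scores, round the true column side to the net, at a cost of $c/12$. Take $L=\lceil C'\log d\rceil$. Let $\mathbb J$ consist of the $L$-subsets of columns on which every one of these polynomially many scores is reproduced within $c/12$. For large $C'$, Hoeffding's inequality shows that $\mathbb J$ contains at least $90\%$ of the subsets.

Run Proposition 1 with $\epsilon=c/48$, and guess net parameters for each column in $J$. With probability $e^{-O(L)}=d^{-O(1)}$, we have $J\in\mathbb J$, and all but $\epsilon L$ labels are the rounded true labels. The incorrect labels alter a score by at most $4\epsilon=c/12$. The total error is thus at most $c/4$.

Repeat this trial polynomially many times, and retain every output that is a valid row side. With enough repetitions, failure for any of the polynomially many sets $Z$ is negligible. The scores read only $J$ and its proposed parents, so $Z$ is never read. ∎

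### 4.5 Choosing among the candidates

*Proof of Theorem 1.* Set $\epsilon=\gamma/(60k)$. Take $c$ from Lemma 3 with $\Delta=\epsilon\Delta_0$, and choose $\eta$ with $\omega(\eta)\le c/2$. Apply Proposition 2 to $\mathbf X^T$. For every set $Z$ of at most $2z$ rows, it gives a list $\mathbb L_Z$ of column sides computed without reading $Z$.

**Estimating the diagonal sets.** For each $i\in Z$, minimize the level-2 score $S_i$ over members of $\mathbb L_Z$ and $\eta$-net charts at $i$ that name only rows in $Z$. Let $\hat D^Z_{ij}$ be the sets (3) of the minimizer.

Let $Z_i$ be the rows named by the true chart at $i$, and suppose $Z\supseteq Z_i$. Conditioning on the rows outside $Z$ and on the algorithm's randomness fixes all competitors. There are polynomially many triples $(i,Z,\text{competitor})$, with an exponent that does not depend on $C$.

For large $C$, (F1) and the conditional form of Lemma 3 give the following outside a negligible event. Every competitor whose sets (3) are incorrect for more than $\epsilon d_2$ columns exceeds the true score by more than $c$. By Proposition 2 and (F3), some competitor exceeds it by at most $c/2$. Consequently,

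$$Z\supseteq Z_i\quad\Longrightarrow\quad\hat D^Z_{ij}=D_{ij}\ \text{ for all but }\epsilon d_2\text{ columns }j.\tag{7}$$

We do not know $Z_i$. Instead, choose $Z\ni i$ of size at most $z$ whose estimate agrees, on all but $2\epsilon d_2$ columns, with the estimate from each superset of size at most $2z$. By (7), $Z_i$ qualifies. Any qualifying $Z$ is compared with $Z\cup Z_i$. Its estimate, which we call $\hat D_{ij}$, is therefore correct on all but $3\epsilon d_2$ columns.

**Reading off the graphs.** For distinct rows $i,i'$, set

$$\hat E_{ii'}=\{(j',j):(i',j')\in\hat D_{ij}\}.$$

By (3), its true counterpart is the edge set of $\mathfrak C_2$ if $i\to i'$, the edge set of $\mathfrak C_2^{\rm rev}$ if $i'\to i$, and empty otherwise. These two edge sets are disjoint, and each has at least $\gamma d_2$ elements. The estimate differs from its counterpart in at most $2k\cdot3\epsilon d_2=\gamma d_2/10$ elements.

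Thus $i,i'$ are adjacent exactly when $|\hat E_{ii'}|>\gamma d_2/2$. Choose one adjacent ordered pair, and call its estimated set $\hat E_*$. Declare $i\to i'$ exactly when

$$|\hat E_{ii'}\cap\hat E_*|>\gamma d_2/2.$$

This returns $\mathfrak C_1$ if the reference pair was in its true direction, and $\mathfrak C_1^{\rm rev}$ otherwise.

Running the same construction on $\mathbf X^T$ gives $\mathfrak C_2$ up to reversal. Select the orientation whose edge set shares more than $\gamma d_2/2$ elements with $\hat E_*$. The two graphs are now either both correct or both reversed. Every step takes polynomial time. ∎

## 5 Results

We now show that Theorem 1 is sharp in three respects, and apply it to particular models.

### 5.1 Sharpness

Take $\mathbb X=\{-1,1\}$ and $f(x\mid\theta)=e^{\theta x}/(2\cosh\theta)$. Let each mechanism be the sum of its arguments, and set $k=2$, $\gamma=1/2$ and $M=9$. Every matrix is tame.

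**Theorem 2** *For this class, the following hold.*

*(a) For all $d_1,d_2\ge2$, a pair of directed paths and its simultaneous reversal give the same law.*

*(b) If $d_1\to\infty$ through even values and $2\le d_2\le\frac13\log_2d_1$, every estimator's worst-case probability of recovery up to reversal tends to zero.*

*(c) If (A1) is relaxed to allow an empty row graph, and the column graph is a perfect matching, all its $2^{d_2/2}$ orientations give the same law.*

*Proof.* (a) For $x,y\in\{-1,1\}$, we have $\log\cosh(x+y)=\alpha(1+xy)$, where $\alpha=\frac12\log\cosh2$. Entries with at most one parent have constant normalizers. Up to a constant, the log density is therefore

$$\sum X_{ij}X_{i+1,j}+\sum X_{ij}X_{i,j+1}-\alpha\sum X_{i+1,j}X_{i,j+1},$$

where each sum runs over the pairs inside the matrix. Reversing both paths preserves each sum. Symmetries of this kind are classical for unilateral lattice fields [21].

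(b) Fix a column path. Draw the row graph uniformly from the $(d_1/2)!$ matchings directed from the first half of the rows to the second. None is the reversal of another. There are only $2^{d_1d_2}$ datasets, so the average probability of success is at most $2^{d_1d_2}/(d_1/2)!$. This tends to zero.

(c) The matched pairs of entries are independent, each with density $e^{xy}/(4\cosh1)$ in either direction. ∎

### 5.2 Particular models

*Verification of Example 1.* Condition (A3a) is direct in each case. Condition (A3c) follows from the success probability, the mean and variance, or the median and interquartile range, respectively. For (A3b), we may take $s,t>0$ by shifting $\theta$.

For binary data, equality at both outcomes would give the pairs $\{m(\theta),m(\theta+s+t)\}$ and $\{m(\theta+s),m(\theta+t)\}$ the same sum and product. The pairs would coincide, contradicting strict monotonicity.

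For counts, $\log f(0\mid\theta)$ is $-e^\theta$ or $-v\log(1+e^\theta/v)$. Both are strictly concave, so $x=0$ works.

For additive noise with density $p$, suppose the mixed difference of $\log p$ with steps $s,t$ vanishes everywhere. Then

$$U(x)=\frac1{st}\int_0^s\!\!\int_0^t\log p(x+a+b)\,db\,da$$

has zero second derivative. Jensen's inequality gives $\int e^U\le1$, which is impossible for an affine function $U$. ∎

*Tameness with bounded mechanisms.* Suppose the mechanisms are uniformly bounded. Suppose also that $\mathbb E[(1+|X_{ij}|)^a\mid\text{earlier entries}]\le b$ for some constants $a,b>0$. This covers the count models, and additive noise with any finite moment of positive order.

Successive conditioning shows that the average of $\log(1+|X_{ij}|)$ along a row exceeds $M'$ with probability at most $(be^{-aM'})^{d_2}$. Columns are treated in the same way. Under the size condition, $\mathbf X$ is therefore tame with probability at least $1-1/d$ for a suitable $M$.

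*Proof of Corollary 1.* The linear mechanisms satisfy (A2). Every row and column is a centered Gaussian vector with covariance norm at most $\kappa$. By Bernstein's inequality for weighted chi-squared sums, all their mean squares are within $O(\kappa/\sqrt C)$ of their expectations, with probability at least $1-1/d$. Since degrees and coefficients are bounded, this implies tameness. Theorem 1 leaves two candidates.

Write row $i$ as

$$\mathbf x_i=(\mathbf I-\mathbf C_2)^{-1}(\mathbf y_i+\boldsymbol\varepsilon_i),\qquad\mathbf y_i=\sum_{i'}(\mathbf C_1)_{ii'}\mathbf x_{i'},$$

where the noise row $\boldsymbol\varepsilon_i$ is independent of $\mathbf y_i$. All rows without parents have the same expected mean square.

If $i$ has a parent, each entry of $\mathbf y_i$ has variance at least $\beta^2$. This is because it contains the corresponding noise term of the causally last parent, with a coefficient of magnitude at least $\beta$. Since $\|\mathbf I-\mathbf C_2\|\le1+kb$, the expected mean square of such a row is larger by at least $\beta^2/(1+kb)^2$.

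For large $C$, the non-isolated row of smallest norm therefore has no parents. Exactly one of the two candidates has this property. ∎

*Proof of Corollary 2.* The graph on each side of the unfolding is the Cartesian product of the graphs in that group. It has degree at most $Kk$, and at least a fraction $\gamma$ of its vertices have a parent. Its mechanisms are sums of at most $K$ original mechanisms on disjoint arguments, so they satisfy (A2). Apply Theorem 1, and read each factor off its product using the known coordinates. ∎

## 6 Discussion

This paper addresses causal discovery when neither the network of samples nor the network of features is known. Under our assumptions, Cartesian dependence determines every edge and every relative direction, even for binary data where independent samples leave exponentially many orientations. One matrix with a logarithmic short axis suffices to extract this information in polynomial time.

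The algorithm establishes tractability but is not practical. Its constants come from compactness arguments, and its exponent depends on the edge strengths as well as the degree. We do not know whether the exponent can be made to depend on the degree alone.

The model also excludes hubs, hidden variables and feedback. Acyclicity supplies the martingale in Lemma 4, and additivity of the row and column effects makes Equation 5 convex. It remains open whether a comparable polynomial-time result holds for the strong product, where that convexity is lost.

## References

[1] N. Alon, R. Yuster, and U. Zwick. Color-coding. *Journal of the ACM*, 42, 1995.

[2] B. Andrew, D. R. Westhead, and L. Cutillo. The Cartesian Gaussian Additive Noise Model for Causal Inference with Dependent Samples. *NeurIPS Workshop: New Perspectives in Advancing Graph Machine Learning*, 2025.

[3] S. Arora, D. Karger, and M. Karpinski. Polynomial time approximation schemes for dense instances of NP-hard problems. *Journal of Computer and System Sciences*, 58, 1999.

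[4] J. Besag. Spatial interaction and the statistical analysis of lattice systems. *Journal of the Royal Statistical Society B*, 36, 1974.

[5] G. Bresler. Efficiently learning Ising models on arbitrary graphs. *STOC*, 2015.

[6] D. M. Chickering, D. Heckerman, and C. Meek. Large-sample learning of Bayesian networks is NP-hard. *Journal of Machine Learning Research*, 5, 2004.

[7] Y. Dagan, C. Daskalakis, N. Dikkala, and A. V. Kandiros. Learning Ising models from one or multiple samples. *STOC*, 2021.

[8] K. Greenewald, S. Zhou, and A. Hero. Tensor Graphical Lasso (TeraLasso). *Journal of the Royal Statistical Society B*, 81, 2019.

[9] S. Guo, V. Tóth, B. Schölkopf, and F. Huszár. Causal de Finetti: On the identification of invariant causal structure in exchangeable data. *NeurIPS*, 2023.

[10] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58, 1963.

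[11] P. Hoyer, D. Janzing, J. Mooij, J. Peters, and B. Schölkopf. Nonlinear causal discovery with additive noise models. *NeurIPS*, 2008.

[12] M. Jaggi. Revisiting Frank–Wolfe: Projection-free sparse convex optimization. *ICML*, 2013.

[13] A. Kalaitzis, J. Lafferty, N. D. Lawrence, and S. Zhou. The Bigraphical Lasso. *ICML*, 2013.

[14] J. Katz and L. Trevisan. On the efficiency of local decoding procedures for error-correcting codes. *STOC*, 2000.

[15] A. Klivans and R. Meka. Learning graphical models using multiplicative weights. *FOCS*, 2017.

[16] C. E. Kumbasar, E. E. Kumbasar, and T. Adalı. Sample dependence-aware blind source separation for linear causal discovery. arXiv:2610.06656, 2026.

[17] O. V. Lepskii. On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and Its Applications*, 35, 1991.

[18] H. Li, O. H. Madrid Padilla, and Q. Zhou. Learning Gaussian DAGs from network data. arXiv:1905.10848.

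[19] M. Maier, K. Marazopoulou, D. Arbour, and D. Jensen. A sound and complete algorithm for learning causal models from relational data. *UAI*, 2013.

[20] J. Peters and P. Bühlmann. Identifiability of Gaussian structural equation models with equal error variances. *Biometrika*, 101, 2014.

[21] D. K. Pickard. Unilateral Markov fields. *Advances in Applied Probability*, 12, 1980.

[22] S. Shimizu, P. Hoyer, A. Hyvärinen, and A. Kerminen. A linear non-Gaussian acyclic model for causal discovery. *Journal of Machine Learning Research*, 7, 2006.

[23] P. Spirtes, C. Glymour, and R. Scheines. *Causation, Prediction, and Search*. MIT Press, second edition, 2000.

[24] Y. Wang, B. Jang, and A. Hero. The Sylvester Graphical Lasso (SyGlasso). *AISTATS*, 2020.
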